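# Stochastic linear optimization under a probability multimeasure: the sampling cost of imprecision is additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to solve a stochastic linear program whose law is an unknown probability multimeasure in $\mathbb R^d$. Such a law describes a continuum of probability measures, which may span an infinite-dimensional space. We assume that returns lie in $[0,1]$ and that the total mass of the multimeasure is known. The decision maker may sample from any scalarization, and sees the returns and the set-valued density at the sampled point. For a feasible polytope of dimension $n$, we prove that $O\big((n+d\log(2d/\delta))/\varepsilon^2\big)$ adaptively chosen samples yield, with probability $1-\delta$, a decision whose worst-case margin over a prescribed goal is within $\varepsilon$ of the optimum. For $n\ge d$ and small $\varepsilon,\delta$ this order is optimal in the worst case, whereas nonadaptive sampling needs order $nd/\varepsilon^2$. The main tool is a dimension-free second-order inequality for the entropic barrier of a polytope under Minkowski addition and subtraction. The bounds concern samples, not running time.

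**Keywords:** stochastic linear optimization; probability multimeasure; set-valued optimization; adaptive sampling; entropic barrier

## 1. Stochastic linear optimization with imprecise probabilities

In many decision problems, of which portfolio selection is the standard example, a decision maker (DM) chooses a point $x$ of a polytope
$$\mathcal X=\{x\in\mathbb R^m: Ax=b,\ x\ge0\}$$
and receives a random return $\alpha(\omega)\cdot x$. If $\omega$ has a single law, she maximizes the expected return. If the law is only partly specified, she has to take a whole family of laws into account (see Dupačová, 1987; Ben Abdelaziz and Masri, 2005).

La Torre and Mendivil (2017) describe such a family by a *probability multimeasure* (pmm) $\phi$. Its values are compact convex subsets of $\mathbb R^d$ containing the origin, and its total mass is a symmetric convex body $\mathbb B$. Each direction $p$ on the dual sphere $\mathbb S^*$ gives an ordinary probability measure $\phi^p$. For nonnegative returns, their deterministic equivalent problem is
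$$\max_{x\in\mathcal X}\ F(x):=\sum_{j=1}^m x_j\,\mathbb E_\phi(\alpha_j)=\mathbb E_\phi(\alpha\cdot x),\tag{DLP}$$
with sets ordered by inclusion. They estimate $F$ from independent samples, each consisting of the returns and a value of the set-valued density of $\phi$, and they prove limit theorems for these estimates.

This leaves open how much more data the DM needs because her probabilities are imprecise. Suppose that returns lie in $[0,1]$ and that $\mathcal X$ has dimension $n$. Under a single law, accuracy $\varepsilon$ costs order $n/\varepsilon^2$ samples in the worst case. Under a pmm, a sampling plan fixed in advance can cost order $nd/\varepsilon^2$.

We show that the product can be replaced by a sum. Assume that the DM knows $\mathbb B$ and may choose, in the light of earlier observations, the measure $\phi^p$ from which the next sample is drawn. She specifies a goal and maximizes her worst-case margin over it. Every solution of (DLP) arises from some goal. Theorem 3.2 solves this problem to accuracy $\varepsilon$, with probability $1-\delta$, from
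$$O\!\left(\frac{n+d\log(2d/\delta)}{\varepsilon^2}\right)$$
samples. The constant is absolute, and nothing is assumed about the shape of $\mathbb B$ or of the values of $\phi$. Theorem 3.4 gives a matching worst-case lower bound for $n\ge d$ and small $\varepsilon,\delta$.

The closest earlier results concern a *finite* list of $k$ distributions. Haghtalab *et al* (2022) proved that adaptive sampling then has an optimal additive overhead of order $k\log(k/\delta)/\varepsilon^2$. See also Nemirovski *et al* (2009), Soma *et al* (2022) and Zhang *et al* (2023), and, for classification, Peng (2024) and Zhang *et al* (2024). A list of $k$ distributions is a pmm whose total mass is the cube in $\mathbb R^k$. Our theorem thus extends this bound from $d$ distributions to the entire continuum described by any pmm in $\mathbb R^d$.

Discretization does not give this result, because a net of $\mathbb S^*$ has exponentially many points. Regret bounds for experts with overlapping advice (McMahan and Streeter, 2009; Eldowa *et al*, 2024) multiply the logarithm of the size of the net by a measure of disagreement, which here can be of order $d$. This leads to a term $d^2\log(1/\varepsilon)/\varepsilon^2$. Nor can one search for the worst direction by ordinary convex optimization, since the objective is a convex function on a sphere, minus an arbitrary goal.

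We instead encode what has been learned about all directions in polytopes, and measure these with the entropic barrier of Bubeck and Eldan (2015). Several ingredients come from elsewhere:

- The convexity of volume along Minkowski perturbations is central to the sparsification of zonotopes by Reis and Rothvoss (2026). Jambulapati *et al* (2023) had earlier used importance sampling to sparsify a fixed sum of norms.
- Barriers were used as regularizers by Abernethy *et al* (2008).
- The use of predictable terms, and of regret inequalities to prove martingale bounds, follows Rakhlin and Sridharan (2013, 2017).
- The final two-player scheme is that of Haghtalab *et al* (2022).

The steps we believe to be new are the barrier inequality (Theorem 2.3) and the potential built from it (Lemma 2.5).

Section 2 develops these tools. Section 3 proves the upper and lower bounds, Section 4 gives two examples, and Section 5 concludes.

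## 2. Probability multimeasures and a barrier for Minkowski sums

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 2.1. Preliminaries

Let $\mathcal K_0$ be the family of compact convex subsets of $\mathbb R^d$ containing $0$, and write $\operatorname{spt}(p,L)=\max_{l\in L}p\cdot l$. Let $\mathbb B=-\mathbb B\in\mathcal K_0$ have nonempty interior, and put $\mathbb S^*=\{p:\operatorname{spt}(p,\mathbb B)=1\}$.

A $\mathbb B$-pmm is a countably Minkowski-additive map $\phi$ from a $\sigma$-algebra on $\Omega$ to $\mathcal K_0$, with $\phi(\emptyset)=\{0\}$ and $\phi(\Omega)=\mathbb B$. It has a density $f:\Omega\to\mathcal K_0$ with respect to a finite measure $\lambda$ (La Torre and Mendivil, 2017, Section 2.4.1). Its scalarizations are the probability measures
$$\mathrm d\phi^p=\operatorname{spt}(p,f)\,\mathrm d\lambda,\qquad p\in\mathbb S^*.$$
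For measurable $X:\Omega\to[0,1]$, the expectation $\mathbb E_\phi X\in\mathcal K_0$ is determined by $\operatorname{spt}(p,\mathbb E_\phi X)=\int X\,\mathrm d\phi^p$. It is contained in $\mathbb B$.

For the rest of this section, fix a finite set $P=-P\subset\mathbb S^*$ that spans $\mathbb R^d$. The constants $c,C$ do not depend on $P$. For $L\in\mathcal K_0$ and $\sigma\in[0,\infty)^P$, write
$$h_L=(\operatorname{spt}(p,L))_{p\in P},\qquad \sigma(L)=\sigma\cdot h_L,\qquad \sigma[L]=\sigma(L)+\sigma(-L).$$
For a probability vector $q$ on $P$, let $\phi^q=\sum_pq_p\phi^p$. This measure has density $q(f)$.

We use three classical results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A real random variable $W$ with a log-concave density satisfies $(\mathbb EW^2)^{1/2}\le C\,\mathbb E|W|$ (Borell, 1974).
- Let $0<\delta\le1/2$. A sum of $T$ martingale differences, each bounded by $R$ and with conditional variance at most $V$, has absolute value at most $C\big(\sqrt{TV\log(1/\delta)}+R\log(1/\delta)\big)$ with probability at least $1-\delta$ (Freedman, 1975).

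### 2.2. The barrier

For $a\in(0,\infty)^P$ define a polytope and its faces by
$$K(a)=\{z\in\mathbb R^d:p\cdot z\le a_p\ \text{for all }p\in P\},\qquad K_p(a)=\{z\in K(a):p\cdot z=a_p\}.$$
For continuous $w$, the integral of $w$ over $K(a)$ is a $C^1$ function of $a$, and
$$\frac{\partial}{\partial a_p}\int_{K(a)}w=\frac1{|p|}\int_{K_p(a)}w\,\mathrm d\mathcal H^{d-1}.\tag{2.1}$$
Here $|p|$ is Euclidean length and $\mathcal H^{d-1}$ is surface measure. The formula follows from Fubini's theorem. Its right side is continuous because no two of the bounding hyperplanes coincide.

Define
$$Z(a,\theta)=\int_{K(a)}e^{\theta\cdot z}\,\mathrm dz,\qquad U(a)=\min_{\theta\in\mathbb R^d}\log Z(a,\theta).$$
Thus $-U(a)$ is the entropic barrier of $K(a)$ evaluated at the origin. Unlike volume, it detects translations. This is needed because the values of a pmm can be asymmetric.

**Lemma 2.1** *The function $U$ is concave, nondecreasing and $C^1$. It satisfies $U(sa)=U(a)+d\log s$ for $s>0$, and*
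$$U(a)\le C_P+(d-1)\log\max_pa_p+\log\min_pa_p,\tag{2.2}$$
*where $C_P$ depends only on $P$.*

*Proof* The origin is interior to $K(a)$. Hence $\log Z(a,\cdot)$ is strictly convex and coercive, locally uniformly in $a$. Its minimizer is therefore unique and continuous in $a$, and $U$ is $C^1$ by the envelope theorem. Each $\log Z(\cdot,\theta)$ is concave by Prékopa's theorem, and so is their minimum. Monotonicity and scaling are immediate.

By scaling, it suffices to prove (2.2) when $\max_pa_p=1$. The sections of $K(a)$ then have area bounded in terms of $P$. So $Z(a,p/a_p)$ is at most a constant depending on $P$ times $\int_{-\infty}^{a_p}e^{s/a_p}\mathrm ds=ea_p$. □

Fix $a$ and let $\theta$ be the minimizer. Put $\rho(z)=e^{\theta\cdot z}/Z(a,\theta)$ for all $z\in\mathbb R^d$, and let $Y$ have density $\rho$ on $K(a)$. Optimality of $\theta$ gives $\mathbb EY=0$.

Let $\nu_p$ be the measure $|p|^{-1}\rho\,\mathcal H^{d-1}$ on $K_p(a)$, and let $\sigma=\nabla U(a)$. By (2.1), $\nu_p$ has total mass $\sigma_p$. For Lipschitz $\chi$ and $l\in\mathbb R^d$, the divergence theorem gives
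$$\mathbb E\,[\,l\cdot\nabla\chi(Y)]+(\theta\cdot l)\,\mathbb E\chi(Y)=\sum_p(p\cdot l)\int\chi\,\mathrm d\nu_p.\tag{2.3}$$

Now fix $L\in\mathcal K_0$ and set
$$\zeta=\sigma[L],\qquad \beta=\sum_p\operatorname{spt}(p,L)\,\nu_p.$$
The mass of $\beta$ is $\sigma(L)\le\zeta$. Taking $\chi=1$ in (2.3), we get
$$|\theta\cdot l|\le\sum_p\sigma_p|p\cdot l|\le\zeta\qquad(l\in L).\tag{2.4}$$

Choose $l_p\in L$ with $p\cdot l_p=\operatorname{spt}(p,L)$. For $t\ge0$ we have $K_p(a)+tl_p\subseteq K_p(a+th_L)$. Integrating (2.1) therefore shows that, for continuous $\psi\ge0$ and $s\ge0$,
$$\int_{K(a+sh_L)}\rho\psi\ \ge\ \mathbb E\psi(Y)+\sum_p\operatorname{spt}(p,L)\int_0^s\!\!\int e^{t\theta\cdot l_p}\,\psi(z+tl_p)\,\mathrm d\nu_p(z)\,\mathrm dt.\tag{2.5}$$

Adding $L$ places new mass along the boundary, according to $\beta$. The next lemma says that this mass cannot lie far out in any direction.

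**Lemma 2.2** (Boundary moments) *If $\operatorname{Var}(u\cdot Y)=1$, then $|u\cdot l|\le6\zeta$ for all $l\in L$, and $\int|u\cdot z|\,\mathrm d\beta(z)\le C\zeta$.*

*Proof* In (2.3), let $\chi(z)$ be $u\cdot z$ truncated to $[-2,2]$. Together with (2.4), this gives $|u\cdot l|\Pr(|u\cdot Y|<2)\le4\zeta$. The probability is at least $3/4$, which proves the first claim.

For the second, it suffices to show that $M:=\int(u\cdot z)_+^2\,\mathrm d\beta\le C\zeta$. We can then apply this to $u$ and $-u$ and use the Cauchy–Schwarz inequality. We may suppose that $M>0$ and $r:=\zeta/M\le1/96$. Define
$$G(s,\tau)=\int_{K(a+sh_L)}\rho(z)\,(\tau+u\cdot z)_+^2\,\mathrm dz\qquad(s\ge0,\ \tau>0).$$
By Prékopa's theorem $G$ is jointly log-concave, so
$$G(s,1)\,G(0,7)\le G(s/2,4)^2.\tag{2.6}$$
Since $u\cdot Y$ has mean $0$ and variance $1$, we have $\tau^2\le G(0,\tau)\le\tau^2+1$.

Take $s=16/M$. For $0\le t\le s$, the first claim gives $1+t\,u\cdot l_p\ge1-96r\ge0$. Hence (2.4) and (2.5) give
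$$G(s,1)\ge1+sMe^{-s\zeta}=1+16e^{-16r}.$$
By (2.1) and the triangle inequality in $L^2(\beta)$,
$$\partial_sG(0,4)=\int(4+u\cdot z)_+^2\,\mathrm d\beta\le M(1+4\sqrt r)^2.$$
The concave function $\log G(\cdot,4)$ lies below its tangent at $0$, and $16\le G(0,4)\le17$. Therefore $G(s/2,4)^2\le289\exp\big((1+4\sqrt r)^2\big)$, and (2.6) implies
$$49\,(1+16e^{-16r})\le289\exp\big((1+4\sqrt r)^2\big).$$
At $r=0$ the left side is $833$ and the right side is $289e<786$. By continuity, $r$ is bounded below by a positive absolute constant. □

**Theorem 2.3** (Second-order inequality) *There are absolute constants $c_0,C_0>0$ with the following property. Let $a\in(0,\infty)^P$, $\sigma=\nabla U(a)$ and $L\in\mathcal K_0$. Then*
$$U(a+h_L)\ge U(a)+\sigma(L)-C_0\,\sigma[L]^2.\tag{2.7}$$
*If $\sigma[L]\le c_0$, then $a-h_L\in(0,\infty)^P$ and*
$$U(a-h_L)\ge U(a)-\sigma(L)-C_0\,\sigma[L]^2.\tag{2.8}$$

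*Proof* We begin with (2.7). As $U$ is nondecreasing and $\sigma(L)\le\zeta$, we may assume that $\zeta$ is below a small absolute constant.

Write an arbitrary vector of $\mathbb R^d$ as $\theta+ru$, with $r\ge0$ and $\operatorname{Var}(u\cdot Y)=1$. From $e^y\ge1+y+y_+^2/2$, $\mathbb EY=0$ and Borell's inequality,
$$\mathbb Ee^{ru\cdot Y}\ge1+\tfrac18r^2(\mathbb E|u\cdot Y|)^2\ge1+cr^2.$$
Apply (2.5) with $s=1$ and $\psi(z)=e^{ru\cdot z}$, and use $e^y\ge1+y$ in the boundary term. By (2.4) and Lemma 2.2,
$$\frac{Z(a+h_L,\theta+ru)}{Z(a,\theta)}\ \ge\ 1+cr^2+\sigma(L)-\zeta^2-Cr\zeta-6r\zeta^2\ \ge\ 1+\sigma(L)-C\zeta^2.$$
Minimize the left side, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This proves (2.7) with some absolute constant $C_1$.

For (2.8), note that $\zeta=0$ forces $L=\{0\}$, by Lemma 2.2. So suppose $0<\zeta<1/(36C_1)$. For those $s\in[0,1]$ at which $a_s=a-sh_L$ is positive, put $\sigma_s=\nabla U(a_s)$ and $\zeta_s=\sigma_s[L]$.

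Let $N$ be either $L$ or $L+(-L)$. Then $\sigma_s[sL+N]\le3\zeta_s$, and (2.7) at $a_s$ gives
$$U(a+h_N)-U(a_s)\ge s\sigma_s(L)+\sigma_s(N)-9C_1\zeta_s^2.$$
Concavity gives $U(a+h_N)-U(a)\le\sigma(N)$ and $U(a)-U(a_s)\le s\sigma_s(L)$. Hence
$$\sigma_s(N)\le\sigma(N)+9C_1\zeta_s^2.\tag{2.9}$$
For $N=L+(-L)$ this reads $\zeta_s\le\zeta+9C_1\zeta_s^2$, which excludes $\zeta_s=2\zeta$. By continuity, $\zeta_s<2\zeta$ throughout. Thus $U(a_s)\ge U(a)-2\zeta$, and by (2.2) the path $a_s$ stays positive up to $s=1$. Finally, (2.9) with $N=L$ and $s=1$ gives
$$U(a-h_L)\ge U(a)-\sigma_1(L)\ge U(a)-\sigma(L)-36C_1\zeta^2.\qquad\square$$

### 2.3. Weighting the directions

Let $\mathbf 1\in\mathbb R^P$ be the vector of ones, and put $\pi=\nabla U(\mathbf 1)/d$. This vector depends only on $P$.

**Lemma 2.4** *The vector $\pi$ is a probability vector with $\pi_p=\pi_{-p}$. For all $p\in P$ and $L\in\mathcal K_0$ we have $\operatorname{spt}(p,L)\le2d\,\pi(L)$.*

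*Proof* Differentiating the scaling identity gives $\nabla U(\mathbf 1)\cdot\mathbf 1=d$. The polytope $K=K(\mathbf 1)$ is symmetric, so $\theta=0$ and $\pi$ is symmetric.

Let $l\in L$ satisfy $p\cdot l>0$, and let $K'$ be the orthogonal projection of $K$ onto $l^\perp$. By (2.1),
$$d\,\pi(L)\ge d\sum_{p'\in P}\pi_{p'}(p'\cdot l)_+=\frac{|l|\,\mathcal H^{d-1}(K')}{\operatorname{vol}K}\ge\frac{p\cdot l}2.$$
The last step holds because $|p\cdot z|\le1$ on $K$, so chords parallel to $l$ have length at most $2|l|/(p\cdot l)$. □

Let $\mathcal T=\{1,2,4,\dots,2^J\}$, where $2^J$ is the first power of two not below $4d$. Then $|\mathcal T|\le\log_2(16d)$. For $t\in\mathcal T$ put
$$V_t(a)=U(a)-t\,\pi\cdot a-U\big(\tfrac dt\mathbf 1\big)+d.$$
Since $\nabla U(\frac dt\mathbf 1)=t\pi$, concavity shows that $V_t\le0$. For $y\in\mathbb R^P$ define
$$\Phi(y)=\max\Big\{r+\sum_{t\in\mathcal T}tV_t(a_t)\ :\ r\in\mathbb R,\ a_t\in(0,\infty)^P,\ r\mathbf 1+\sum_{t\in\mathcal T}ta_t\le y\Big\}.\tag{2.10}$$

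**Lemma 2.5** (The potential) *The function $\Phi$ is concave and $C^1$, and $q(y):=\nabla\Phi(y)$ is a probability vector. Moreover,*
$$\Phi(y)\le\min_py_p,\qquad\Phi(0)\ge-d\,|\mathcal T|.\tag{2.11}$$
*If $L\in\mathcal K_0$, $\pi(L)\le1$ and $0<\eta\le c_0/3$, then for either sign, with $q=q(y)$,*
$$\Phi(y\pm\eta h_L)\ge\Phi(y)\pm\eta\,q(L)-C\eta^2\,(1+q[L]).\tag{2.12}$$

*Proof* Feasible points satisfy $r\le\max_py_p-\max_t\|a_t\|_\infty$. With (2.2), this shows that the superlevel sets of the objective in the feasible region are compact. So the maximum is attained.

The problem is concave with linear constraints. Hence $\Phi$ is concave, and its supergradients are the Lagrange multipliers $q\ge0$. At a maximizer, the optimality conditions are
$$\sum_pq_p=1,\qquad\nabla U(a_t)=q+t\pi\quad(t\in\mathcal T).\tag{2.13}$$
They determine $q$, so $\Phi$ is differentiable and, being concave, is $C^1$.

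The first bound in (2.11) follows from $V_t\le0$. For the second, take $a_t=\frac d{1+t}\mathbf 1$ and $r=-\sum_t\frac{td}{1+t}$. The objective is then $-d\sum_tt\log(1+1/t)\ge-d|\mathcal T|$.

For (2.12), Lemma 2.4 gives $q[L]\le4d$. Let $t$ be the least element of $\mathcal T$ with $t\ge q[L]$, so that $t\le1+2q[L]$. Put $L'=(\eta/t)L$ and $\sigma=q+t\pi$. Then $\sigma[L']\le3\eta\le c_0$.

In a maximizer for $y$, replace this one $a_t$ by $a_t\pm h_{L'}$. By (2.13) and Theorem 2.3, the result is feasible for $y\pm\eta h_L$, and the objective changes by at least
$$t\big(\pm\sigma(L')\mp t\pi(L')-9C_0\eta^2\big)=\pm\eta\,q(L)-9C_0\eta^2t.\qquad\square$$

The scales make the error in (2.12) linear in $q[L]$ rather than quadratic. For the random sets used next, $q[L]$ can be of order $d$, but its mean is at most $2$.

### 2.4. Tracking the worst scalarization from samples

Let $(\mathcal F_i)$ be a filtration. In round $i$, a measurable function $X_i:\Omega\to[0,1]$ is determined by $\mathcal F_{i-1}$, and an $\mathcal F_i$-measurable point $\omega_i$ is drawn with conditional law $\phi^\pi$. Given $g\in\mathbb R^P$ and $\eta>0$, put
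$$E_i=\mathbb E_\phi X_i,\qquad L_i=\frac{X_i(\omega_i)}{\pi(f(\omega_i))}\,f(\omega_i),\qquad q_i=q\Big(\eta\Big(\sum_{j<i}h_{L_j}-ig\Big)\Big).\tag{2.14}$$
Multiplying $f(\omega_i)$ by a positive number does not change $L_i$.

**Theorem 2.6** *Let $0<\delta\le1/2$, $\Lambda=d\log(2d/\delta)$, $T\ge C\Lambda$ and $\eta=\sqrt{\Lambda/T}$. With probability at least $1-\delta/2$,*
$$\min_{p\in P}\sum_{i=1}^T(h_{E_i}-g)_p\ \ge\ \sum_{i=1}^Tq_i\cdot(h_{E_i}-g)-C\sqrt{T\Lambda}.$$

*Proof* Fix a sign and any $\mathcal F_{i-1}$-measurable vectors $w_i\in\mathbb R^P$. Put
$$y_i=\eta\sum_{j\le i}(w_j\pm h_{L_j}),\qquad\bar q_i=q(y_{i-1}+\eta w_i).$$
Concavity gives $\Phi(y_{i-1}+\eta w_i)\ge\Phi(y_{i-1})+\eta\,\bar q_i\cdot w_i$. Since $\pi(L_i)\le1$, we may next apply (2.12). Summing over $i$ and using (2.11),
$$\min_p\sum_i(w_i\pm h_{L_i})_p\ge\sum_i\bar q_i\cdot(w_i\pm h_{L_i})-\frac{d|\mathcal T|}\eta-C\eta\sum_i(1+\bar q_i[L_i]).$$

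By Lemma 2.4, $h_f=0$ wherever $\pi(f)=0$. Therefore $\mathbb E[h_{L_i}\mid\mathcal F_{i-1}]=h_{E_i}$. The variables $\bar q_i(L_i)$ and $\bar q_i[L_i]$ lie in $[0,4d]$ and have conditional mean at most $2$, hence conditional variance at most $8d$. By Freedman's inequality, with probability at least $1-\delta/4$ both of their sums are within $C\sqrt{T\Lambda}$ of the sums of their conditional means. On this event,
$$\min_p\sum_i(w_i\pm h_{L_i})_p\ge\sum_i\bar q_i\cdot(w_i\pm h_{E_i})-C\sqrt{T\Lambda}.\tag{2.15}$$

We use (2.15) twice. With the plus sign and $w_i=-g$, we have $\bar q_i=q_i$, so for every $p$,
$$\sum_i(h_{L_i}-g)_p\ge\sum_iq_i\cdot(h_{E_i}-g)-C\sqrt{T\Lambda}.$$
With the minus sign and $w_i=h_{E_i}$, we get, for every $p$,
$$\sum_i(h_{E_i}-h_{L_i})_p\ge-C\sqrt{T\Lambda}.$$
The weights in this second application depend on the unknown sets $E_i$, but they occur only in the analysis. Adding the two inequalities proves the theorem. □

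## 3. The deterministic equivalent problem

Assume that $\mathcal X$ is a nonempty compact polytope of dimension $n$, and that $0\le\alpha(\omega)\cdot x\le1$ for all $\omega$ and all $x\in\mathcal X$. Let $F(x)=\mathbb E_\phi(\alpha\cdot x)$. A *goal* is a bounded function $g:\mathbb S^*\to\mathbb R$ chosen by the DM. The *margin* of $x$ is
$$v(x)=\inf_{p\in\mathbb S^*}\big(\operatorname{spt}(p,F(x))-g(p)\big).$$
As an infimum of affine functions, $v$ attains its maximum on $\mathcal X$.

For $g=0$, the margin is the worst-case expected return over all the measures $\phi^p$. If $g$ is the support function of a compact convex set $G$ and $s\ge0$, then $v(x)\ge-s$ means exactly that $G\subseteq F(x)+s\mathbb B$. In particular, suppose that $F(x^*)$ is maximal under inclusion and take $G=F(x^*)$. Then the maximizers of $v$ are the points with $F(x)=F(x^*)$.

Conversely, let $\hat x$ maximize $v$ to within $\varepsilon$, for any goal. Then no feasible $x$ satisfies $F(x)\supseteq F(\hat x)+\varepsilon'\mathbb B$ with $\varepsilon'>\varepsilon$.

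**Definition 3.1** (*query*) In a *query*, the DM chooses $p\in\mathbb S^*$ and a fresh point $\omega$ is drawn from $\phi^p$. She observes $\alpha(\omega)$ and the set $f(\omega)$, the latter up to a positive factor. A *procedure* knows $\mathbb B$, $\mathcal X$ and $g$, may randomize, and has access to $\phi$ and $\alpha$ only through queries. It is *nonadaptive* if it chooses all its directions before seeing any answer.

**Theorem 3.2** (Additive sample bound) *Let $\Gamma$ be the smaller of $n$ and the binary logarithm of the number of vertices of $\mathcal X$. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is a procedure that makes at most*
$$C\,\frac{\Gamma+d\log(2d/\delta)}{\varepsilon^2}$$
*queries and returns $\hat x\in\mathcal X$ with the following guarantee. For every $\mathbb B$-pmm $\phi$ and every $\alpha$ with returns in $[0,1]$,*
$$\Pr\big(v(\hat x)\ge\max_{\mathcal X}v-\varepsilon\big)\ge1-\delta.$$

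*Proof* *Choice of directions.* Cover $\mathbb S^*$ by finitely many subsets of diameter at most $\varepsilon/4$ in the norm $\operatorname{spt}(\cdot,\mathbb B)$. In each, pick a point at which $g$ is within $\varepsilon/4$ of its supremum over that subset. Enlarge these points to a finite symmetric spanning set $P\subset\mathbb S^*$. Since $F(x)\subseteq\mathbb B$, the function $\operatorname{spt}(\cdot,F(x))$ is $1$-Lipschitz in this norm. Hence
$$v(x)\ge\min_{p\in P}(h_{F(x)}-g)_p-\varepsilon/2.\tag{3.1}$$

*A rule for the decisions.* There is a rule that chooses $x_i\in\mathcal X$ from earlier return vectors $\alpha^1,\dots,\alpha^{i-1}$ and guarantees, for every sequence with returns in $[0,1]$,
$$\max_{x\in\mathcal X}\sum_{i=1}^T\alpha^i\cdot(x-x_i)\le C\sqrt{\Gamma T}.\tag{3.2}$$
Exponential weights on the vertices give this with the logarithm of their number (Cesa-Bianchi and Lugosi, 2006).

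To obtain it with $n$, apply John's theorem (see Ball, 1997) to the symmetric body $\mathcal X-\mathcal X$ in its span. This gives a Euclidean norm whose unit ball $\mathcal E$ satisfies $\mathcal E\subseteq\mathcal X-\mathcal X\subseteq\sqrt n\,\mathcal E$. In this norm $\mathcal X$ has diameter at most $\sqrt n$ and the returns are $1$-Lipschitz. Online gradient ascent (Zinkevich, 2003) then gives (3.2).

*The procedure.* Let $T=\lceil C(\Gamma+\Lambda)/\varepsilon^2\rceil$, with $\Lambda$ and $\eta$ as in Theorem 2.6. For $i=1,\dots,T$:

1. Compute $x_i$ from the rule above and $q_i$ from (2.14).
2. Query a direction drawn from $\pi$. From the answer, form $L_i$ as in (2.14), with $X_i=\alpha\cdot x_i$.
3. Independently, query a direction drawn from $q_i$. Pass the observed return vector $\alpha^i$ to the rule.

Return $\hat x=T^{-1}\sum_ix_i$. This uses $2T$ queries.

*Analysis.* Let $x^*$ maximize $v$. Given the earlier rounds, $\alpha^i\cdot(x^*-x_i)\in[-1,1]$ has mean $q_i\cdot(h_{F(x^*)}-h_{F(x_i)})$. By (3.2) and Freedman's inequality, with probability at least $1-\delta/2$,
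$$\sum_iq_i\cdot(h_{F(x_i)}-g)\ \ge\ \sum_iq_i\cdot(h_{F(x^*)}-g)-C\sqrt{T(\Gamma+\Lambda)}\ \ge\ Tv(x^*)-C\sqrt{T(\Gamma+\Lambda)}.$$
In Theorem 2.6 we have $E_i=F(x_i)$, and $\sum_ih_{F(x_i)}=Th_{F(\hat x)}$. So, with probability at least $1-\delta$,
$$\min_{p\in P}(h_{F(\hat x)}-g)_p\ge v(x^*)-C\sqrt{(\Gamma+\Lambda)/T}\ge v(x^*)-\varepsilon/2,$$
provided the constant in $T$ is large enough. Now apply (3.1). □

**Remark 3.3** The proof also covers returns in $[0,1]$ that are concave in $x$, as in two-stage programs with recourse, if a query reveals the return as a function of $x$. Suppose they are $\ell$-Lipschitz on a compact convex set of Euclidean diameter $R$. Then (3.2) holds for these functions with $\Gamma=\ell^2R^2$, and Jensen's inequality gives $Th_{F(\hat x)}\ge\sum_ih_{F(x_i)}$. Nothing else changes.

The lower bounds already hold for finite lists of distributions, where bounds of this form are known (Haghtalab *et al*, 2022; Awasthi *et al*, 2023). We include a proof within the present model.

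**Theorem 3.4** (Lower bounds) *Let $n,d\ge1$, $0<\varepsilon\le1/20$ and $0<\delta\le1/100$. Take $\mathbb B=[-1,1]^d$, $g=0$ and $\mathcal X=\{(u,u')\in[0,\infty)^{2n}:u+u'=\mathbf 1\}$. Every procedure that has the guarantee of Theorem 3.2 and makes at most $N$ queries satisfies*
$$N\ge c\,\frac{n+d\log(2\min\{n,d\}/\delta)}{\varepsilon^2}.$$
*If it is nonadaptive, then also $N\ge c\,nd/\varepsilon^2$.*

*Proof* Let $\omega=(j,i,\xi,\xi')$, with $1\le j\le d$, $1\le i\le n$ and $\xi,\xi'\in\{0,1\}$. Put $f(\omega)=[-e_j,e_j]$, and let the return be $\xi u_i+\xi'(1-u_i)$. On the points with first coordinate $j$, let $\lambda$ be a probability measure $Q_j$. Then $\phi^p=\sum_j|p_j|Q_j$. So a query selects an index $j$ and samples $Q_j$, and $v$ is the least expected return among the $Q_j$.

Put $\gamma=5\varepsilon\le1/4$. Given $(j,i)$, the two bits will be independent, with means of one of three types:
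$$\text{type }0:(\tfrac12+\gamma,\tfrac12+\gamma),\qquad\text{type }+:(\tfrac12+\gamma,\tfrac12-\gamma),\qquad\text{type }-:(\tfrac12-\gamma,\tfrac12+\gamma).$$
Read the output as a guess $\hat\tau_i=+$ if $u_i>1/2$, and $\hat\tau_i=-$ otherwise. Under type $+$ or $-$, a wrong guess gives expected return at most $1/2$. In every instance below, $\max v=1/2+\gamma$. The relative entropy between the two Bernoulli laws, in either order, is
$$\kappa=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$

*The terms $n$ and $nd$.* Fix an index $j^*$ and draw $\tau\in\{+,-\}^n$ uniformly. Let $i$ be uniform under every $Q_j$. Give the pair $(j^*,i)$ type $\tau_i$, and give all other pairs type $0$.

Suppose that, for every $\tau$, the expected number of samples from $Q_{j^*}$ is at most $N^*$. By the chain rule, flipping one $\tau_i$ changes the law of the transcript by relative entropy at most $2\kappa N^*/n$. If this is at most $1/50$, Pinsker's inequality shows that each guess is wrong with probability at least $0.45$. Then, with probability above $1/4$, at least a quarter of the guesses are wrong, and the loss is at least $\gamma/4>\varepsilon$. Hence $N^*\ge n/(100\kappa)$.

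We can always take $N^*=N$. For a nonadaptive procedure we can choose $j^*$ so that $N^*=N/d$.

*The logarithmic term.* Put $k=\min\{n,d\}$ and $s=\lfloor d/k\rfloor$, so that $ks\ge d/2$. Form $k$ disjoint blocks of $s$ indices $j$. For $j$ in block $i$, the measure $Q_j$ always selects coordinate $i$. Leftover indices select coordinate $1$ and have type $0$.

Independently for each block, with probability $1/2$ the block is *empty*, meaning that all its indices have type $0$. Otherwise one uniformly chosen index has a uniformly chosen type $+$ or $-$, and the others have type $0$. Let $A_i$ be the event that block $i$ is nonempty and is the only nonempty block guessed wrongly. These events are disjoint, and each implies failure.

Let $N_i$ be the number of samples from block $i$. Let $R_i$ be the joint law of the other blocks, the special index and sign $(j,\tau)$ of block $i$, and the transcript, given that block $i$ is nonempty. Let $R_i^0$ be the corresponding law when block $i$ is empty and $(j,\tau)$ is an independent uniform dummy. By the chain rule,
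$$\mathrm{KL}(R_i^0\,\|\,R_i)=\frac\kappa s\,\mathbb E[N_i\mid\text{block }i\text{ empty}]\le\frac{2\kappa}s\,\mathbb EN_i.$$
Let $W$ be the event that $\hat\tau_i\ne\tau$ and all other nonempty blocks are guessed correctly. Then $R_i^0(W)\ge(1-\delta)/2\ge1/4$. Data processing gives
$$\mathrm{KL}(R_i^0\,\|\,R_i)\ge R_i^0(W)\log\frac1{R_i(W)}-\log2.$$
Therefore $\Pr(A_i)=\frac12R_i(W)\ge\frac1{32}\exp(-8\kappa\,\mathbb EN_i/s)$. Summing and using Jensen's inequality,
$$\delta\ge\frac k{32}\exp\Big(-\frac{8\kappa N}{ks}\Big).$$
Since $\delta\le1/100$, this gives $N\ge c\,d\log(2k/\delta)/\varepsilon^2$. Averaging with the first bound completes the proof. □

In these instances the normalized total variation measure of $\phi$ is $\phi^p$ with $p=(1/d,\dots,1/d)$. The bound $nd/\varepsilon^2$ therefore applies to the independent sampling scheme of La Torre and Mendivil (2017), however the samples are processed.

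## 4. Examples

**Example 4.1** (*overlapping risk factors*) Let $\lambda$ be a probability measure and let $H_1,\dots,H_d$ be events of positive probability, such as distress in each of $d$ sectors. Suppose that the joint probabilities of these events are known, and that a simulator can draw returns given which of them occur. Put
$$f(\omega)=\operatorname{conv}\big(\{0\}\cup\{\pm e_j:\omega\in H_j\}\big).$$
Then $\operatorname{spt}(p,f(\omega))=\max_j|p_j|\mathbb 1_{H_j}(\omega)$. The body $\mathbb B=\int f\,\mathrm d\lambda$ is known, and queries can be simulated.

If $p$ is proportional to the indicator of a nonempty set $S\subseteq\{1,\dots,d\}$, then $\phi^p$ is $\lambda$ conditioned on $\bigcup_{j\in S}H_j$. Integrating over the level sets of $j\mapsto|p_j|$ shows that every other $\phi^p$ is a mixture of these. So, for $g=0$,
$$v(x)=\min_{S\ne\emptyset}\ \mathbb E_\lambda\Big[\alpha\cdot x\ \Big|\ \bigcup_{j\in S}H_j\Big].$$
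If every pattern of events has positive probability, these $2^d-1$ conditional laws are linearly independent, because the polynomials $1-\prod_{j\in S}(1-z_j)$ are. Treating them as a finite list gives a bound exponential in $d$. Theorem 3.2 protects against all of them at the cost of $O\big((n+d\log(2d/\delta))/\varepsilon^2\big)$ simulations.

**Example 4.2** (*the set-valued observation is needed*) La Torre and Mendivil remark that a sample has to carry set-valued information. Without it, the cost can be exponential in $d$, even for adaptive queries.

Let $\mathbb B$ be the Euclidean ball with $d\ge2$, let $\Omega=\{\omega_1,\omega_2\}$, and let $g=0$. For a unit vector $w$ put
$$H(p)=|p|\,\psi(w\cdot p/|p|),\qquad\psi(t)=(t-\tfrac12)_+^3.$$
At a unit vector $p$ with $w\cdot p=t$, the second derivative of $H$ along a unit vector $z\perp p$ is $\psi(t)-t\psi'(t)+\psi''(t)(w\cdot z)^2$. This is at most $4$ in absolute value. So $|p|/2-H/8$ and $|p|/2+H/8$ are nonnegative support functions. Let $\phi_w$ assign the corresponding sets to $\omega_1$ and $\omega_2$, and let $\phi_0$ assign $\mathbb B/2$ to each.

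The DM divides one unit between two assets. The first pays $1$ at $\omega_1$ and $0$ at $\omega_2$, and the second always pays $63/128$. Then
$$v(x)=\frac{63+x_1}{128}\ \text{ under }\phi_0,\qquad v(x)=\frac{63-x_1}{128}\ \text{ under }\phi_w.$$
For $\varepsilon<1/256$, the DM must therefore distinguish the two cases.

If she sees only returns, a query has the same law in both cases unless $w\cdot p>1/2$. For uniformly random $w$ and fixed $p$, this has probability at most $e^{-d/8}$ (Ball, 1997). Coupling the two experiments until the first such query shows that she needs at least $(1-2\delta)e^{d/8}$ queries.

## 5. Conclusions

For bounded returns, a known total mass and adaptive set-valued queries, a probability multimeasure in $\mathbb R^d$ adds only $O(d\log(2d/\delta)/\varepsilon^2)$ samples to the worst-case cost of a stochastic linear program. For $n\ge d$, its continuum of laws is thus no more expensive, up to a constant, than the hardest list of $d$ ordinary distributions. Sampling without adaptation can multiply the cost by $d$.

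Two questions remain. For $n<d$, the upper bound has $d$ inside the logarithm where the lower bound has $n$. Also, our procedure works with exponentially many directions, and we do not know for which multimeasures the same sample bound can be reached in polynomial time.
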